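# How Much Metadata Does It Take to Fix the Gauge? Sparse PCA Stays Hard under Every Short Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-source model of Xiang and Zhou, each of $L$ sources observes a $k$-sparse direction in $\mathbb R^d$ at strength $\lambda$, up to an unknown sign. Without metadata about the signs, the problem is sparse PCA. With enough metadata, it is easy. We show that for weak sources the amount needed by efficient algorithms is governed by
$$B_\star=\frac{\pi}{2}\cdot\frac{k\log(d/k)}{\lambda}\quad\text{nats}.$$
An explicit message of $(1+\varepsilon)B_\star$ nats suffices. Under the planted clique conjecture, no metadata channel carrying $(1-\sqrt{8\alpha})B_\star$ nats permits even weak recovery when $k\le d^\alpha$ and $\lambda^2L\le\min(k,1/\lambda)^{2-\delta}$. The channel may be any randomized function of the signs, and the learner may preprocess its output for unlimited time. For $\lambda\le1/k$, this covers the whole hard window of sparse PCA, where exhaustive search needs no metadata at all.

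## 1 Introduction

A sensor mounted backwards reverses its signal, so averaging many sensors with unknown mountings cancels the signal. Xiang and Zhou [1] model this with one hidden sign, or *gauge*, per source. They show that uncalibrated data form a sparse PCA instance. They also show that a well-connected graph of relative signs reduces the problem to sparse mean recovery.

Their computational separation compares these two extremes and leaves open what happens between them. Calibration is costly, and it need not be a graph. It could consist of parities, counts, or a code designed for the recovery algorithm. Inside the hard window of sparse PCA the data already determine the signal, so a short and well-chosen record might be enough to make it computable.

We show that, for weak sources, no such record exists. An efficient learner needs about as much metadata as it would if it used the data only through a single weighted average.

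The difficulty is that metadata are a function of the signs, and a reduction that knew the signs of a sparse PCA instance could solve it. Guessing the metadata handles only $O(\log d)$ bits. Our reduction chooses *new* signs. It mixes noise into a small hard instance so that a vector of its own becomes equally correlated with every column. The signal columns then have exactly the right law. The remaining columns become decoys with the wrong law. We hide the decoys among fresh columns and prove that no short message about the signs can expose them.

Our contributions are:

1. We prove a planted-clique lower bound against every calibration channel. It matches an explicit scheme, including the constant $\pi/2$, as $\log k/\log d\to0$ (Theorem 4).
2. We give an unconditional reduction that adds arbitrary metadata of polynomial size to a sparse PCA instance without knowing its support (Theorem 5).
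3. We show that when $\lambda^2B\to0$, any $B$ nats of metadata act as a known mean shift of squared length $O(B)$ (Theorem 6). This gives the order $B_\star$ for every sparsity exponent below $1/2$.

The analytic tools are standard and are credited in Section 4. The results need polynomially small $\lambda$; Appendix C states what remains open.

## 2 Model, metadata, and budget

### 2.1 The multi-source model

Let $V$ be uniform on the $k$-sparse vectors in $\{0,\pm k^{-1/2}\}^d$. After aggregation within each source, the observations of [1] are
$$X=\sqrt\lambda\,aV^\top+Z\in\mathbb R^{L\times d},$$
where $a\in\mathbb R^L$ and $Z$ have independent standard normal entries. In the notation of [1], $\lambda=\theta^2s$. Within-source residuals are independent noise and can be discarded.

The gauges are $\sigma=\operatorname{sign}(a)$. A *channel* is any Markov kernel that draws metadata $\mathfrak M$ from $\sigma$ alone. This is valid metadata in the sense of [1]. Any public design or randomness is included in $\mathfrak M$.

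Logarithms are natural. Asymptotic statements take $d\to\infty$ with a fixed $\delta\in(0,1)$ and
$$d^\delta\le k\le\sqrt d,\qquad d^{-1/\delta}\le\lambda\le d^{-\delta}.$$
We write
$$\tau=\lambda/k,\qquad r=\min(k,1/\lambda).$$
For $S\subseteq[m]$, let $\mathsf{SP}(L,m,S,t)$ be the law of an $L\times m$ matrix with independent rows $N(0,I_m+t\mathbf 1_S\mathbf 1_S^\top)$.

### 2.2 How large is a piece of metadata?

**Definition 1 (Budget).** Let $\iota=\log\big(2^L\,\mathbb P(\sigma\mid\mathfrak M)\big)$ and $\zeta(B)=\mathbb P(\iota>B)$. A sequence of channels has *budget* $B$ if $\zeta(B)\to0$.

A message with at most $e^{B}$ values has $\mathbb E e^\iota\le e^B$, even with public randomness. Hence $\zeta(B+u)\le e^{-u}$.

The definition also covers long, noisy records. Consider relative signs $C_e$ on any fixed graph with $|E|\to\infty$ edges, flipped independently with a fixed probability $\epsilon$. Then
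$$\iota=\sum_{e}\log\big(2\,\mathbb P(C_e\mid\sigma)\big)-\log\big(2^{|E|}\mathbb P(C)\big).$$
The summands are i.i.d. with mean $c_\epsilon$, the capacity of the binary symmetric channel. The last term, with its minus sign, exceeds $u$ with probability at most $e^{-u}$. So the budget is $(1+o(1))c_\epsilon|E|$.

### 2.3 Efficient estimators

An *efficient estimator* assigns to each metadata value a circuit that maps $X$ to a vector $\widehat V$ with $\|\widehat V\|\le1$. The circuits share one polynomial size bound. The assignment is unrestricted, so preprocessing of the metadata is free.

As usual for Gaussian reductions [8], circuits read their input to polynomially many bits. We describe reductions in exact arithmetic; running them at sufficiently high polynomial precision changes the law of the rounded output by $o(1)$.

**Conjecture 2 (Planted clique).** Fix $\gamma>0$ and let $K\le N^{1/2-\gamma}$. Circuits of size $N^{O(1)}$ have advantage $o(1)$ in distinguishing $G(N,1/2)$ from the same graph with a uniformly planted $K$-clique.

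## 3 Main results

We first give a scheme that uses about $B_\star$ nats. We then state the converse and its three ingredients. Proofs are in Appendix B.

### 3.1 About $B_\star$ nats linearize the problem

**Proposition 3 (Achievability).** Fix $\varepsilon>0$ and suppose $L/B_\star\to\infty$. There is a message with at most $e^{(1+\varepsilon)B_\star}$ values, computed efficiently from relative signs, that specifies weights $q\in\{0,1\}^L$ with the following property. Top-$k$ thresholding of $X^\top q$ gives $|\langle\widehat V,V\rangle|\to1$ in probability.

The condition on $L$ holds throughout the hard window $k\log d\ll\lambda^2L\ll k^2$.

### 3.2 No channel does it with much less

**Theorem 4 (Hardness under every short calibration).** Assume Conjecture 2, and let
$$\lambda^2L\le r^{2-\delta},\qquad k\le d^\alpha.$$
Suppose that one of the following holds:

- (a) $\alpha<1/8$, and the channel has budget $(1-\sqrt{8\alpha})\,B_\star$;
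- (b) $\alpha<1/2$, $\lambda\le k^{-1-\delta}$, and the channel has budget $(1-2\alpha)^2B_\star/4000$.

Then every efficient estimator satisfies $\langle\widehat V,V\rangle\to0$ in probability.

For $k\le d^{\varepsilon^2/8}$, the computational threshold therefore lies between $(1-\varepsilon)B_\star$ and $(1+\varepsilon)B_\star$. Neither bound depends on $L$. In contrast, exhaustive search recovers $V$ without metadata once $\lambda^2L\gg k\log d$ [9].

**Calibration graphs.** In case (a), every relative-sign graph needs at least $(1-\sqrt{8\alpha}-o(1))B_\star/c_\epsilon$ edges, whatever its topology and however it is combined with the task data.

### 3.3 Any short metadata can be simulated

**Theorem 5 (Simulation).** Let $k\le m\le d$ and $\eta,\rho\in(0,1/2]$, with $m\tau\le\eta^2$. Put
$$\beta=\frac{2\tau}{\pi(1-\eta^2)^3}.$$
Fix any channel and any $S\subseteq[m]$ of size $k$. Run Algorithm 1, which does not know $S$, on a sample from $\mathsf{SP}(L,m,S,\tau/\eta)$. Let $V$ be the image of $\mathbf 1_S/\sqrt k$ under the algorithm's signed permutation. For every $B\ge0$, the law of $(\mathfrak M,X,V)$ is within total variation distance
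$$\zeta(B)+m\lfloor d/m\rfloor^{-\rho}\exp\Big(\frac{\rho\beta B}{1-\rho}\Big)+6L\exp\Big(-\frac{\eta^2}{2m\tau}\Big)\tag{1}$$
of its law in Section 2.1.

The middle term explains $B_\star$. The metadata carry at most about $\beta B\approx2\tau B/\pi$ nats about one decoy, and locating that decoy takes about $\log(d/m)$ nats.

### 3.4 Very weak sources see only a mean shift

**Theorem 6 (First-order form of metadata).** Let $\lambda\le1/4$ and $B\ge1$. For every channel there is a random vector $u\in\mathbb R^L$, coupled with $\mathfrak M$ and satisfying $\|u\|^2\le12B$, such that for every unit vector $V$,
$$\mathrm{TV}\Big((\mathfrak M,X),\ \big(\mathfrak M,\sqrt\lambda\,(g+u)V^\top+Z\big)\Big)\le3\zeta(B)+e^{-B}+3\lambda\sqrt B.$$
On the right of the comparison, $g$ and $Z$ are standard Gaussian and independent of $(\mathfrak M,u)$.

So when $\lambda^2B\to0$, every channel of budget $B$ can be simulated from uncalibrated data and one sparse mean observation. That observation corresponds to aligned mass $O(B)$ in the sense of [1].

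### 3.5 Planted clique supplies the small instance

The simulation needs a hard instance with few columns and many rows.

**Lemma 7.** Let $K\le N\le L$, $\Lambda=Kt\le1$, and $t\sqrt L\le(\log L)^{-2}$, with $L\to\infty$. Let $T\subseteq[N]$ have size $K$. Let $(A_{ij})_{i\le j\le N}$ be independent bits that equal $1$ when $i,j\in T$ and are fair otherwise. A polynomial-time algorithm that does not know $T$ maps $A$ to within total variation distance
$$O\big(\sqrt{N\Lambda^2+L\Lambda^4}\big)+o(1)$$
of $\mathsf{SP}(L,N,T,t)$.

### 3.6 A gap survives at every polynomially small strength

Theorem 4 reaches the hard window when $\lambda$ is polynomially below $k^{-1/2}$. Stronger sources can be handled from the usual prediction for sparse PCA recovery, stated here for nonnegative spikes. Schramm and Wein [10] give low-degree evidence for its Wigner analogue.

**Conjecture 8 (Sparse PCA recovery).** Fix $\gamma>0$. Let $m^\gamma\le k\le m^{1-\gamma}$, $L\le m^{O(1)}$, $\lambda'\le1$, and $\lambda'^2L\le\min(k^2,m)^{1-\gamma}$. Given $\mathsf{SP}(L,m,S,\lambda'/k)$ with $S$ a uniform $k$-set, every polynomial-size circuit with output in the unit ball has overlap $o_{\mathbb P}(1)$ with $\mathbf 1_S/\sqrt k$.

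**Corollary 9.** Under Conjecture 8 in place of Conjecture 2, Theorem 4(a) holds in the larger range $\lambda^2L\le k\,r^{1-\delta}$.

This range extends polynomially beyond the statistical threshold for every $\lambda\le d^{-\delta}$.

## 4 Related work

Planted-clique hardness of sparse PCA without side information is due to Berthet and Rigollet [2], with Gaussian versions in [3, 4, 5]. The closest result with side information is by Azar and Nadler [6]. They study labelled samples in the constant-amplitude model at fixed $\lambda$. Their lower bound is for low-degree tests and reaches less than half the number of labels that suffices on its own. They also show that unlabelled data can reduce that number by a factor depending on $\alpha$, so some loss in $\alpha$ in Theorem 4(a) is expected. Our result concerns weaker sources, but covers all channels and all efficient algorithms.

Brennan and Bresler [7] *assume* that planted clique tolerates certain leakage about the clique. They ask for a proof of such robustness, as is known for learning with errors [11]. We do not settle that question, because our leakage concerns the latent signs. To our knowledge, Theorem 4 is the first reduction from ordinary planted clique to sparse PCA that tolerates arbitrary polynomial-size leakage about these signs.

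Letting the reduction hold the secret, and then removing the leakage's effect statistically, follows a pattern from leakage-resilient encryption [12]. Our hiding step is a soft-covering argument [13], related to the crooked leftover hash lemma [14]. Its moment bound uses Herbst's argument and Gross's inequality [15]. Theorem 6 combines Föllmer's process [16] with the pigeonhole argument behind pinning lemmas and measure decompositions [17].

Rejection kernels and Gaussian cloning come from [4, 5]. The reduction in [5] passes through the sample covariance and needs $L\gg N^3$; Lemma 7 uses its triangular factor instead. Bresler and Harbuzova [18] use Gram–Schmidt orthogonalization in the opposite direction.

## 5 Conclusion

For weak sources, an efficient learner must obtain on the order of $k\log d/\lambda$ nats about the gauges, even when the data already determine the signal. For very sparse signals, a weighted average uses those nats optimally, including the leading constant. Whether the same holds for sources of constant strength is open.

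## References

[1] Y. Xiang, Y. Zhou. Can metadata fix the gauge? Calibration turns sparse multi-source learning from sparse PCA into sparse mean recovery. arXiv:2610.25663, 2026.

[2] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[3] C. Gao, Z. Ma, H. Zhou. Sparse CCA: adaptive estimation and computational barriers. Ann. Statist., 2017.

[4] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[5] M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. COLT, 2019.

[6] E. Azar, B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. NeurIPS, 2024.

[7] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

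[8] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[9] V. Vu, J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. AISTATS, 2012.

[10] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.

[11] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

[12] M. Naor, G. Segev. Public-key cryptosystems resilient to key leakage. CRYPTO, 2009.

[13] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.

[14] Y. Dodis, A. Smith. Correcting errors without leaking partial information. STOC, 2005.

[15] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

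[17] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[18] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802, 2025.

[19] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[20] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. J. Combin. Theory Ser. A, 1997.

## A Deferred algorithm

**Algorithm 1 (Choose–Mix–Hide).** The input is a matrix with columns $C'_1,\dots,C'_m\in\mathbb R^L$.

1. *Choose.* Draw independent $\xi_0,\dots,\xi_m\sim N(0,I_L)$. With $\tau'=\tau/(1-\eta)$, set
$$a=\sqrt{\tau'}\sum_{j=1}^m\xi_j+\sqrt{1-m\tau'}\,\xi_0.$$
Draw $\mathfrak M$ from the channel at $\sigma=\operatorname{sign}(a)$.
2. *Mix.* Set $C_j=\sqrt{1-\eta}\,\xi_j+\sqrt\eta\,C'_j$ for $j\le m$.
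3. *Hide.* Append $d-m$ fresh standard Gaussian columns. Apply a uniform signed permutation to the columns to obtain $X$.

Return $(\mathfrak M,X)$. Step 1 does not read the input.

## B Proofs

Let $P_{\mathfrak M}$ be the law of the metadata under uniform signs. At input $\sigma$, the channel has density $2^L\mathbb P(\sigma\mid\mathfrak m)$ with respect to $P_{\mathfrak M}$. Let $f_{\mathfrak m}(\sigma)$ equal this density when it is at most $e^B$, and zero otherwise. Then
$$0\le f_{\mathfrak m}\le e^B,\qquad\int f_{\mathfrak m}(\sigma)\,P_{\mathfrak M}(d\mathfrak m)\le1\ \text{ for every }\sigma.\tag{2}$$
Under uniform signs, this truncation removes mass $\zeta(B)$.

### B.1 Proof of Proposition 3

Let $g_J$ be the expected maximum of $J$ independent standard normals. Since $g_J^2/(2\log J)\to1$, we can fix $J$ with $(1+\varepsilon)g_J^2>2\log J$.

Reserve one reference source, with sign $\sigma_0$. From the others, form $b=\lfloor(1+\varepsilon)B_\star/\log J\rfloor$ blocks. Each block has $J$ cells of $w=\lfloor(L-1)/(bJ)\rfloor\to\infty$ sources. For each block, the message names the cell with the largest $\sum_\ell\sigma_0\sigma_\ell$. Let $q$ be the indicator of the named cells.

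Let $D_i=w^{-1/2}\sum_\ell\sigma_0a_\ell$, summed over the named cell of block $i$. These variables are i.i.d., with $\mathbb ED_i^2\le J$. Amplitudes are independent of signs, so the central limit theorem gives $\mathbb ED_i\to\sqrt{2/\pi}\,g_J$. Therefore
$$\langle q,a\rangle^2/\|q\|^2=(1+o_{\mathbb P}(1))\,\tfrac2\pi g_J^2\,b.$$

The vector $X^\top q/\|q\|$ is a multiple of $V$ plus independent standard noise. The squared mean of each signal coordinate is
$$\tau\frac{\langle q,a\rangle^2}{\|q\|^2}=(1+o_{\mathbb P}(1))\,\frac{(1+\varepsilon)g_J^2}{\log J}\,\log(d/k).$$
The constant exceeds $2$. Thus all but $o_{\mathbb P}(k)$ signal coordinates exceed $\sqrt{2\log(d/k)}$ in absolute value, with the sign of their mean. Only $o_{\mathbb P}(k)$ other coordinates exceed this level. The claim follows. ∎

### B.2 Hiding one column

**Lemma 10.** Let $f:\{\pm1\}^L\to[0,e^B]$, $\eta\in(0,1)$, and $\beta\le1$. Let $\vartheta_1,\dots,\vartheta_L:\mathbb R\to[-\eta,\eta]$ be $\sqrt\beta(1-\eta^2)$-Lipschitz. Let $F(x)$ be the mean of $f$ when the signs are independent with means $\vartheta_\ell(x_\ell)$. For independent $x^1,\dots,x^n\sim N(0,I_L)$ and $1\le p\le2$,
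$$\mathbb E\Big|\frac1n\sum_{i=1}^nF(x^i)-\mathbb EF\Big|\le2n^{-(1-1/p)}\,e^{(p-1)\beta B}\,(\mathbb EF)^{1-(p-1)\beta}.$$

*Proof.* Assume $f\not\equiv0$. Then $F$ is Lipschitz and bounded away from zero. Fix $x$, let $P_x$ be the product law of the signs, and put $\nu=fP_x/F(x)$. Differentiation gives, almost everywhere,
$$\partial_\ell\log F=\vartheta_\ell'\,\frac{\mathbb E_\nu\sigma_\ell-\vartheta_\ell}{1-\vartheta_\ell^2}.$$
Relative entropy with respect to a product law dominates the sum of the marginal relative entropies. With Pinsker's inequality, this gives
$$\sum_\ell(\mathbb E_\nu\sigma_\ell-\vartheta_\ell)^2\le2\,\mathrm{KL}(\nu\|P_x)\le2(B-\log F).$$
Hence $\|\nabla\log F\|^2\le2\beta(B-\log F)$.

Apply the Gaussian logarithmic Sobolev inequality $\mathrm{Ent}(G^2)\le2\,\mathbb E\|\nabla G\|^2$ to $G=F^{p/2}$:
$$\frac{d}{dp}\log\|F\|_p=\frac{\mathrm{Ent}(F^p)}{p^2\,\mathbb EF^p}\le\beta\Big(B-\frac{\mathbb E[F^p\log F]}{\mathbb EF^p}\Big)\le\beta(B-\log\mathbb EF).$$
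The last step uses $\mathrm{Ent}(F^p)\ge0$ and $\|F\|_p\ge\mathbb EF$. Integrating from $1$ to $p$,
$$\|F\|_p\le e^{(p-1)\beta B}(\mathbb EF)^{1-(p-1)\beta}.$$

By symmetrization, the left side of the lemma is at most
$$\frac2n\,\mathbb E\Big(\sum_iF(x^i)^2\Big)^{1/2}\le\frac2n\,\mathbb E\Big(\sum_iF(x^i)^p\Big)^{1/p}\le2n^{1/p-1}\|F\|_p.\qquad∎$$

### B.3 Proof of Theorem 5

**The signal columns are exact.** The rows of $(a,C)$ are independent centered Gaussian vectors. Within a row,
$$\operatorname{Var}(a)=1,\qquad\operatorname{Cov}(a,C_j)=\sqrt\tau\ \ (j\le m),\qquad\operatorname{Cov}(C)=I+\tau\mathbf 1_S\mathbf 1_S^\top.$$
So $(a,(C_j)_{j\in S})$ has the law of $(a,(\sqrt\tau a+Z_j)_{j\in S})$, as the model requires.

Call $C_j$ a *decoy* if $j\notin S$. Each decoy is standard Gaussian and independent of the other columns, but it is correlated with $a$. Replacing every decoy in the output by a fresh Gaussian column would give exactly the target law. We bound the cost of this replacement.

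**The signs given the columns.** Gaussian regression gives
$$y:=\mathbb E[a\mid C]=\frac{\sqrt\tau}{1+\lambda}\sum_{j\in S}C_j+\sqrt\tau\sum_{j\notin S}C_j.$$
Each $y_\ell$ has variance at most $m\tau$. The residual variance $\kappa$ is therefore at least $1-\eta^2$. Given $C$, the signs are independent with means $\psi(y_\ell)$, where $\psi(t)=2\Phi(t/\sqrt\kappa)-1$ and $\Phi$ is the normal distribution function. The Lipschitz constant of $\psi$ is $\sqrt{2/(\pi\kappa)}\le1$.

Let $\tilde\psi$ be $\psi$ with its argument clipped to $[-\eta,\eta]$, so that $|\tilde\psi|\le\eta$. Generating the signs with $\tilde\psi$ changes the joint law of $(C,\sigma,\mathfrak M)$ by at most
$$\omega=2L\,e^{-\eta^2/(2m\tau)}.$$

**Hybrids.** Put $n=\lfloor d/m\rfloor$. Before the signed permutation, arrange the columns in $m$ groups of $n$, plus leftover fresh columns. Place $C_j$ in group $j$: first if $j\in S$, and at a uniform position otherwise. The final permutation is uniform, so this arrangement does not change the law of $(\mathfrak M,X,V)$.

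Let $H_i$ be this array with its first $i$ decoys replaced by fresh columns. The signs are still generated from the original $C$. Let $\Pi_i$ be the sub-probability law of $(\mathfrak M,H_i)$ obtained by using $\tilde\psi$ and the truncated channel $f_{\mathfrak m}$.

Clipping costs $\omega$ at each end of the chain. After clipping, truncation removes mass at most $\zeta(B)+\omega$. So the required distance is at most
$$\zeta(B)+3\omega+\frac12\sum_{i=1}^{m-k}\|\Pi_{i-1}-\Pi_i\|_1.\tag{3}$$

**One step.** Suppose step $i$ replaces $C_j$. Reveal all the other original columns $C_{-j}$, which can only increase the distance. Fix their values and $\mathfrak m$, and set
$$F(x)=\mathbb E[f_{\mathfrak m}(\sigma)\mid C_{-j},\,C_j=x].$$
With respect to Gaussian measure, the columns $x^1,\dots,x^n$ of group $j$ have density $\frac1n\sum_tF(x^t)$ under $\Pi_{i-1}$. Under $\Pi_i$ they have the constant density $\mathbb EF$. The other groups are generated from $C_{-j}$ in the same way under both laws.

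The sign means have the form $\tilde\psi(h_\ell+\sqrt\tau x_\ell)$, with $h$ fixed. Their squared Lipschitz constant is at most $2\tau/(\pi\kappa)\le\beta(1-\eta^2)^2$. Also $\beta\le1$, since $\tau\le1/4$. So Lemma 10 applies with $p=1/(1-\rho)$.

By (2), the average of $\mathbb EF$ over $C_{-j}$ and $\mathfrak m\sim P_{\mathfrak M}$ is at most $1$. Jensen's inequality then gives
$$\|\Pi_{i-1}-\Pi_i\|_1\le2n^{-\rho}e^{\rho\beta B/(1-\rho)}.$$
Substituting into (3) proves (1). ∎

### B.4 Proof of Theorem 6

**Truncation.** Let $z_{\mathfrak m}$ be the mean of $f_{\mathfrak m}$ under uniform signs, so that $\mathbb E(1-z_{\mathfrak M})=\zeta(B)$. The event $z_{\mathfrak M}<1/2$ has probability at most $2\zeta(B)$, and on it we set $u=0$.

For any other $\mathfrak m$, replace the posterior of $a$ by the law whose density with respect to $N(0,I_L)$ is
$$f(a)=f_{\mathfrak m}(\operatorname{sign}a)/z_{\mathfrak m}\le2e^B.$$
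On average, this costs at most $\zeta(B)$.

**The drift.** Tilt a standard Brownian motion $(W_t)_{t\le1}$ in $\mathbb R^L$ by $f(W_1)$. Let $F_t$ be the density of the tilted law on $\mathcal F_t$. We use the following standard facts about the tilted law [16]:

- Given $W_1$, the path is a Brownian bridge.
- The process $u_t=\mathbb E[W_1-W_t\mid\mathcal F_t]/(1-t)$ is a martingale on $[0,1)$.
- The process $W_t-\int_0^tu_v\,dv$ is a Brownian motion.

Given $\mathcal F_t$, the vector $(W_1-W_t)/\sqrt{1-t}$ has density at most $2e^B/F_t$ with respect to $N(0,I_L)$. The squared norm of the mean of any law is at most twice its relative entropy with respect to $N(0,I_L)$. Thus, for $t\le1/2$,
$$\|u_t\|^2\le4\log(2e^B/F_t).$$
Under the tilt, $\mathbb E\log F_t\ge0$ and $\mathbb P(F_t<e^{-B})\le e^{-B}$. Therefore
$$\mathbb E\|u_{1/2}\|^2\le8B,\qquad\mathbb P(\|u_t\|^2>12B)\le e^{-B}.$$

**An interval where the drift barely moves.** Put $s=\lambda/(1+\lambda)$. The interval $[0,1/2]$ contains at least $1/(4s)$ consecutive intervals of length $s$. Martingale increments are orthogonal, so one of them, $[t,t+s]$, satisfies
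$$\mathbb E\|u_{t+s}-u_t\|^2\le32sB.$$
Let $G$ be an independent standard Gaussian vector. By Girsanov's theorem, the relative entropy of $W_{t+s}-W_t$ with respect to $su_t+\sqrt s\,G$ is at most
$$\frac12\int_t^{t+s}\mathbb E\|u_v-u_t\|^2\,dv\le16s^2B.$$

By the bridge property, $(W_{t+s}-W_t)/\sqrt{s(1-s)}$ has the law of $\sqrt\lambda\,a+G$. This is the law of $XV$. By Pinsker's inequality, it is within $3\lambda\sqrt B$ of the law of $\sqrt\lambda\,u_t+\sqrt{1+\lambda}\,G$.

Set $u=u_t$ if $\|u_t\|^2\le12B$, and $u=0$ otherwise. In both experiments, $X(I-VV^\top)$ is independent noise with the same law. Adding the errors proves the theorem. ∎

### B.5 Proof of Lemma 7

Write $v=\mathbf 1_T$, $\mu=t\sqrt L$, and $\nu_i=L-i+1$.

**Rejection kernels.** Let $P,Q$ be laws with likelihood ratio $\varphi=dP/dQ$. On bit $1$, sample from $P$. On bit $0$, repeatedly draw from $Q$ and accept with probability $(1-\varphi/2)_+$. The accepted law is proportional to $(2Q-P)_+$. So a fair bit gives a law within $P(\varphi>2)$ of $Q$. Each trial succeeds with probability at least $1/2$, so $L$ trials suffice up to error $2^{-L}$.

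For $i<j$, use $P=N(\mu,1)$ and $Q=N(0,1)$. For $i=j$, use the laws of $\sqrt{1+t}\,\chi_{\nu_i}$ and $\chi_{\nu_i}$. Under $P$, we have respectively
$$\log\varphi\sim N(\mu^2/2,\mu^2),\qquad\log\varphi\le\tfrac t2(\chi^2_{\nu_i}-\nu_i)+\mu^2/4.$$
In both cases $P(\varphi>2)\le e^{-\Omega(1/\mu)}$.

Up to total error $o(1)$, we obtain an upper triangular matrix $\tilde R$ with independent entries
$$\tilde R_{ii}\sim\sqrt{1+tv_i}\,\chi_{\nu_i},\qquad\tilde R_{ij}\sim N(\mu v_iv_j,1).$$
Output $O\tilde R$, where $O$ is an independent uniform $L\times N$ matrix with orthonormal columns.

**The target in triangular form.** By Bartlett's decomposition [19], a standard Gaussian $L\times N$ matrix has the law of $OR_0$. Here $R_0$ is upper triangular and independent of $O$. Its entries are independent, with law $\chi_{\nu_i}$ on the diagonal and $N(0,1)$ above it.

Let $U$ be the upper Cholesky factor, $U^\top U=I+tvv^\top$. The target is $OR$ with $R=R_0U$, and the rows of $R$ are independent.

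Put $t_i=t/(1+t|T\cap[i]|)$. Eliminating the first $i$ coordinates of $I+tvv^\top$ leaves the Schur complement $I+t_iv_{>i}v_{>i}^\top$. It follows that
$$R_{ii}\sim\sqrt{1+t_{i-1}v_i}\,\chi_{\nu_i},\qquad R_{i,>i}\mid R_{ii}\sim N\big(t_iR_{ii}v_i\,v_{>i},\ I+t_iv_{>i}v_{>i}^\top\big).$$

**Comparison.** We have $|t_i-t|\le t\Lambda$, and
$$\mathbb E(\chi_{\nu_i}-\sqrt L)^2\le\mathbb E(\chi_{\nu_i}^2-L)^2/L\le2+N.$$
By the chain rule, $\mathrm{KL}(R\|\tilde R)$ has three contributions:

- The diagonal entry contributes $O(Lt^2\Lambda^2)$ for each $i\in T$.
- The conditional covariance contributes at most $\Lambda^2/4$ for each $i\le N$.
- The conditional mean contributes at most $\frac K2\,\mathbb E(t_iR_{ii}-\mu)^2=O\big(Kt^2(L\Lambda^2+N)\big)$ for each $i\in T$.

Their sum is $O(N\Lambda^2+L\Lambda^4)$. Pinsker's inequality completes the proof. ∎

### B.6 Two simulators

**Lemma 11.** Suppose case (a) or (b) of Theorem 4 holds, with $k\le d^\alpha$ and $L\le d^{O(1)}$. Let $k\le m\le4kr^{1-\delta/8}$. Put $\eta=1/\log d$ in case (a) and $\eta=1/2$ in case (b).

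There is a procedure that maps $\mathsf{SP}(L,m,S,\tau/\eta)$, for any $|S|=k$, to within $o(1)$ of the law of $(\mathfrak M,X,V)$. The error is uniform in $m$ and $S$, and $V$ is the image of $\mathbf 1_S/\sqrt k$ under a signed permutation known to the procedure. The procedure first draws $\mathfrak M$ and polynomially many real numbers, independently of its input. The rest runs in polynomial time.

*Proof.* For large $d$, we have $m\le k^2\le d^{2\alpha}$ and $m\tau\le4r^{-\delta/8}$.

**Case (a).** Apply Theorem 5 with $\rho=\sqrt{2\alpha}$ and $B=(1-2\rho)B_\star$. The first and third terms of (1) tend to zero. Also $\beta B\le(1-2\rho+o(1))\log d$. So the middle term is at most $d^{\,e_\rho+o(1)}$, where
$$e_\rho=\rho^2-\rho(1-\rho^2)+\frac{\rho(1-2\rho)}{1-\rho}=-\frac{\rho^4}{1-\rho}<0.$$

**Case (b).** Put
$$\gamma=1-2\alpha,\qquad\mu^2=\frac{\gamma^2\log d}{100},\qquad B=\frac{\mu^2}{24\tau}.$$
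Then $B\ge\gamma^2B_\star/4000$ and $\lambda^2B\to0$. So the error in Theorem 6 tends to zero. It remains to generate the shifted experiment in that theorem.

We first attach a scalar hint to each column. Add noise columns so that $m=k^2$. Let $Q=N(0,1)$, and let $P$ be $N(\mu,1)$ conditioned to be at most $\mu+3\sqrt{\log d}$. For large $d$, the law $P$ is within $d^{-4}$ of $N(\mu,1)$, and $dP/dQ\le d^{\gamma/2}$. Define
$$p(z)=\frac{m-k}{d-k}\,\frac{dP}{dQ}(z)\le d^{-\gamma/2}.$$
Give each of the $m$ columns an independent hint from $P$. Append $d-m$ noise columns, with hints drawn from the law proportional to $(1-p)Q$.

We claim that the $d-k$ hints outside $S$, in random order, are within $o(1)$ of i.i.d. draws from $Q$. To see this, draw i.i.d. $z_i\sim Q$ and mark each with probability $p(z_i)$. Let $Y$ count the marks. Our hints have the law of $z$ conditioned on $Y=m-k$. Their density with respect to the i.i.d. law is
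$$\mathbb P(Y=m-k\mid z)\,/\,\mathbb P(Y=m-k).\tag{4}$$

The sum $\sum_ip(z_i)$ has mean $m-k$ and variance at most $(m-k)d^{-\gamma/2}$. Given $z$, the count $Y$ therefore has mean $m-k+o_{\mathbb P}(\sqrt m)$ and variance $(1+o_{\mathbb P}(1))m$.

For a sum of independent Bernoulli variables with variance $s^2$, point probabilities differ from the matching normal density by $O(s^{-2})$ [20]. So both probabilities in (4) are $(1+o_{\mathbb P}(1))/\sqrt{2\pi m}$. A density that tends to $1$ in probability does so in $L^1$, which proves the claim.

Apply one uniform signed permutation to both columns and hints. Up to error $o(1)$, we obtain
$$X'=\sqrt{2\lambda}\,gV^\top+Z',\qquad z=\mu\sqrt k\,V+N(0,I_d),$$
with independent noises. Take $(\mathfrak M,u)$ from Theorem 6 and a fresh standard Gaussian matrix $G$, and set
$$X''=\frac{uz^\top}{\sqrt{12B}}+\Big(I-\frac{uu^\top}{12B}\Big)^{1/2}G.$$
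This equals $\sqrt{2\lambda}\,uV^\top$ plus standard Gaussian noise. Hence $(X'+X'')/\sqrt2$ is the shifted experiment. ∎

### B.7 Proof of Theorem 4

Suppose that, along a subsequence, an efficient estimator achieves $\mathbb P(|\langle\widehat V,V\rangle|\ge c)\ge c$ for a constant $c>0$. Take $\eta$ from Lemma 11 and set
$$K=\lceil r^{1-\delta/4}\rceil,\quad N=\lceil r^{2-3\delta/8}\rceil,\quad b=\lceil k/K\rceil,\quad t=b\tau/\eta,\quad L'=\lceil r^{2-\delta}/\lambda^2\rceil.$$
We will detect a clique of size $K+1$ in a graph on $N+1$ vertices. This contradicts Conjecture 2, because $K+1\le(N+1)^{1/2-\delta/40}$ and $d\le N^{1/\delta}$ for large $d$.

**From the graph to a small instance.** Choose a vertex $v_0$ and label the others by $[N]$. For $i<j$, let $A_{ij}$ be the edge indicator. Let $A_{ii}$ indicate whether $i$ is adjacent to $v_0$. If $v_0$ is in the clique, these bits have the law required by Lemma 7, with $T$ the rest of the clique.

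Apply that lemma with $L'\ge\max(L,N)$ rows. Since $Kb\le2k$, we have $\Lambda\le2\lambda/\eta$. Using $\lambda\le1/r$,
$$t^2L'=O(\eta^{-2}r^{-\delta/2}),\qquad N\Lambda^2=O(\eta^{-2}r^{-3\delta/8}),\qquad L'\Lambda^4=O(\eta^{-4}r^{-\delta}).$$
All three are polynomially small, so the lemma applies with error $o(1)$. Keep $L$ rows.

Clone each column into $b$ columns. To do so, append $b-1$ Gaussian columns to it and multiply on the right by an orthogonal matrix whose first row is $b^{-1/2}\mathbf 1^\top$. The result has law $\mathsf{SP}(L,Nb,T',\tau/\eta)$, where $T'$ consists of the $Kb\ge k$ clones of $T$.

For some $m$ with $k\le m\le Nb\le4kr^{1-\delta/8}$, the set $S=T'\cap[m]$ has exactly $k$ elements. Keep the first $m$ columns, apply Lemma 11, and run the estimator.

We try all polynomially many pairs $(v_0,m)$. For each fixed clique, one fixed pair is correct. That run achieves $|\langle\widehat V,V\rangle|\ge c$ with probability at least $c-o(1)$.

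**From the estimate to a test.** Undo the signed permutation. Let $w_i$ be the norm of $\widehat V$ on the retained clones of vertex $i$, so that $\|w\|\le1$. Put
$$\widehat T=\{i:w_i\ge c/(5\sqrt K)\}.$$
Always $|\widehat T|\le25K/c^2$.

On a successful run, Cauchy–Schwarz gives $c\le\sqrt{b/k}\sum_{i\in T}w_i$. Hence $\sum_{i\in T}w_i\ge c\sqrt{K/2}$. Vertices of $T\setminus\widehat T$ contribute at most $c\sqrt K/5$, so $\sum_{i\in T\cap\widehat T}w_i\ge c\sqrt K/2$. Applying Cauchy–Schwarz again,
$$|T\cap\widehat T|\ge c^2K/4.$$

Accept if, in some run, the $\pm1$ adjacency matrix on $\widehat T$, with zero diagonal, has an eigenvalue of at least $c^2K/4-1$. A successful run leads to acceptance.

Under $G(N+1,1/2)$, a fixed principal submatrix of size $s$ has norm at most $O(\sqrt s+x)$ except with probability $2e^{-x^2}$. By a union bound, with high probability all principal submatrices of size at most $25K/c^2$ have norm $O(\sqrt{K\log N})=o(K)$. The test then rejects, whatever the estimator returns.

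**Circuit size.** The first stage of each simulator is independent of the graph. By averaging, fix the outcomes of these stages so that the planted acceptance probability remains at least $c-o(1)$. Hardwire these outcomes, together with the estimator's circuit for each resulting metadata value. This gives a circuit of size $N^{O(1)}$ with advantage $c-o(1)$, a contradiction. ∎

In case (a), if the channel and estimator both run in randomized polynomial time, no hardwiring is needed. The conjecture for uniform algorithms then suffices.

### B.8 Proof of Corollary 9

Take $m=\lceil kr^{1-\delta/2}\rceil$ and $\lambda'=\lambda\log d$. For large $d$, we have $\lambda'\le1$ and $m\le k^2$. Since $r\ge d^\delta$, there is a constant $\gamma>0$ with
$$m^\gamma\le k\le m^{1-\gamma},\qquad\lambda'^2L\le kr^{1-\delta}\log^2d\le m^{1-\gamma}.$$
So Conjecture 8 applies to $\mathsf{SP}(L,m,S,\lambda'/k)$.

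Apply case (a) of Lemma 11 to this instance and run the estimator. Undo the signed permutation and keep the first $m$ coordinates. This preserves the overlap and does not increase the norm. After hardwiring as above, constant overlap with constant probability would contradict Conjecture 8. ∎

## C Limitations

The lower bounds are conditional, and the leading constant is matched only as $\alpha\to0$.

The simulation requires $m\ll k/\lambda$, and ordinary PCA solves the small instance once $\lambda^2L\gg m$. This method therefore stops at $\lambda^2L\approx k/\lambda$. For $\lambda\gg1/k$, the range $k/\lambda\ll\lambda^2L\ll k^2$ remains open, as does constant $\lambda$.

The proofs use sign gauges, half-normal amplitudes, isotropic Gaussian noise, and a single task. Metadata that depend on $V$ or on the task data are not covered.
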